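# JOINT ANALYTICITY OF THE PARAMETERIZED CENTRAL PATH UP TO THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We describe the central path of a linear program with a fixed matrix as a function of the right-hand side, the cost vector and the barrier parameter together. First, we cover all strictly feasible data by finitely many explicit charts. In each chart, every primal variable is one of at most $n$ scales times a positive function of the ratios of consecutive scales. This function is analytic on a closed cube, and so is the Jacobian with respect to the right-hand side. Using the square root of the barrier parameter, we obtain a corresponding representation of the path for convex quadratic programs and $P_*(\kappa)$ complementarity problems. Second, we resolve the three-parameter path of Holder, Sturm and Zhang into five analytic pieces. This gives conditions for the marginal derivatives to converge and, for fixed costs, bounds with sharp exponents on the derivatives of every order.

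**Key words:** Parametric programming, central path, analytic center, linear complementarity.

**AMS subject classification:** 90C05, 90C31, 90C33.

## 1 Introduction

The data of a linear program are seldom exact, and they seldom move in only one direction. An interior point method adds a parameter of its own, since it stops at a positive value $\mu$ of the barrier parameter. To interpret a sensitivity report, we therefore need to know how the solution and its derivatives depend on all of these quantities together. The hard cases are those in which $\mu$ is small and the optimal partition is about to change.

Two questions should be kept apart:

- How regular is the central path along one prescribed curve of parameters?
- How regular is it when several parameters vanish at unrelated rates?

Much is known about the first. For linear programs, Güler [4] showed that the derivatives in $\mu$ converge, and Halická [5] and Wechs [17] proved analyticity at $\mu=0$. Stoer and Wechs [13, 14] proved analyticity in $\sqrt\mu$ for solvable sufficient complementarity problems; see [10] for recent work on the semidefinite case. Holder, Sturm and Zhang [7] proved that the central optimal solution has one-sided derivatives of every order along a right-hand side direction, and bounded the first of them uniformly. Their argument, combined with [5], also gives a one-sided power series along that direction. On the second question, the results we know concern limits: three sufficient conditions for convergence appear in [7], and Holder [6] characterized convergence.

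We answer the second question for a fixed matrix and strictly feasible data. Theorems 3.1 and 3.2 extend the marginal theorem of [7] to any number of right-hand side and cost directions, with $\mu$ as a further independent parameter. The conclusion is joint analyticity, up to the boundary, in explicit ratios of the parameters. Finitely many systems of ratios cover all admissible data. Theorem 3.1 also applies to convex quadratic programs and $P_*(\kappa)$ complementarity problems, without strict complementarity or nondegeneracy.

Several ideas are borrowed. Rescaling the vanishing variables before applying the implicit function theorem is the method of [5, 13, 17]. Grouping variables by magnitude goes back to Vavasis and Ye [16], and the tropical central path [1] gives their orders in one-parameter families. Nested ratios are standard coordinates on the models of De Concini and Procesi [3]. General rectilinearization theorems [12] simplify semialgebraic functions by unspecified blow-ups and power substitutions. Our contribution is to show that explicit linear and monomial substitutions suffice for the central path, with no roots in the linear case and only $\sqrt\mu$ in general.

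Section 2 fixes notation. Section 3 proves the representation and its marginal consequences. Section 4 treats convergence and order relations, and Section 5 concludes.

## 2 Notation and Terminology

Consider the pair
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A$ is $m\times n$ of rank $m$. Dependent rows may be deleted, provided right-hand sides stay in the column space. Let the rows of $G$ be a basis of $\operatorname{null}(A)$, so that the dual equations read $Gs=Gc$.

The data $(b,c)$ are *admissible* if both problems are strictly feasible. The central path $x(b,c,\mu)$ is then defined by
$$Ax=b,\qquad Gs=Gc,\qquad x_is_i=\mu,\qquad x,s>0.$$
Its limit $x^*(b,c)$ as $\mu\downarrow0$ is the *central optimal solution*. Whenever both problems are feasible, $B(b,c)$ denotes the support of $x$ in a strictly complementary optimal pair. This set determines the optimal partition.

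The main proof is no longer in a more general setting. Let $E$ be $n\times2n$, and for $j\in\{1,\dots,2n\}$ let $j'$ be the index with $|j-j'|=n$. Consider
$$Ez=q,\qquad z_jz_{j'}=\mu,\qquad z>0. \tag{2.1}$$
Following [8], $E$ has *property $P_*(\kappa)$*, where $\kappa\ge0$, if for every $w\in\operatorname{null}(E)$ the products $\pi_i=w_iw_{i'}$ satisfy
$$\sum_{i=1}^n\max\{-\pi_i,0\}\le(1+4\kappa)\sum_{i=1}^n\max\{\pi_i,0\}. \tag{2.2}$$
This includes all complementarity problems with a sufficient matrix [15]. A convex quadratic program with objective $c^Tx+\frac12x^THx$ corresponds to
$$z=(x,s),\qquad E=\begin{bmatrix}A&0\\-GH&G\end{bmatrix},\qquad q=(b,Gc),\qquad \kappa=0,$$
and $H=0$ gives the linear program. We write $\Omega(E)=\{Ez:z>0\}$.

A *wall* is a nonzero functional $f(q)=\det[E_I\ \,q]$ with $|I|=n-1$. For a linear program the walls are, up to constant factors, the basic variables and the reduced costs of all bases. Each therefore depends on $b$ alone or on $c$ alone.

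A *chart* is an ordered list $q^1,\dots,q^d\in\mathbb R^n$ together with signs $\epsilon_p=\pm1$. For $t>0$ put
$$\tau_p=t_pt_{p+1}\cdots t_d,\qquad q(t)=\sum_{p=1}^d\tau_p^{\epsilon_p}q^p,$$
and form the list
$$\Lambda=(\tau_1,\dots,\tau_d,\,1,\,\tau_d^{-1},\dots,\tau_1^{-1}).$$
By a *monomial* we mean one with nonnegative exponents. The quotient of a member of $\Lambda$ by a later member is a nonconstant monomial. Hence, if a linear functional $f$ does not vanish on every $q^p$, then
$$f(q(t))=\lambda_f(t)\,g_f(t), \tag{2.3}$$
where $\lambda_f$ is the last member of $\Lambda$ that occurs with a nonzero coefficient, and $g_f$ is a polynomial with $g_f(0)\ne0$.

The *domain* of the chart is
$$U=\{t\ge0:\ g_f(t)g_f(0)>0\text{ for every wall $f$ that does not vanish on all }q^p\}.$$
It is relatively open in $\mathbb R^d_+$ and contains $0$. The chart is *admissible* if $q(t)\in\Omega(E)$ for some positive $t\in U$.

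A function is *analytic on $U$* if near each point of $U$, including points with zero coordinates, it agrees with a convergent power series. It then has a bounded holomorphic extension to a complex neighborhood of any compact box in $U$. Finally, $e$ is the vector of ones, $e_C$ is the indicator vector of a set $C$, and $X=\operatorname{diag}(x)$.

## 3 Marginal Analysis in Several Parameters

Smoothness along every ray does not imply joint smoothness, even within a region where the optimal partition is constant.

**Example:** Minimize $x_4+x_5$ subject to $x_1+x_3-x_4=\theta_1$, $x_2+x_3-x_5=\theta_2$ and $x\ge0$. For $\theta_1,\theta_2>0$,
$$x_3^*=\tfrac13\Big(\theta_1+\theta_2-\sqrt{\theta_1^2-\theta_1\theta_2+\theta_2^2}\Big).$$
This function is not differentiable at the origin. However, with $t=\theta_2/\theta_1$ it equals $\theta_2/(1+t+\sqrt{1-t+t^2})$, which is one parameter times a positive analytic function of $t\ge0$.

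We show that this structure is general. The first lemma is standard [8, 13]. We include its proof because we apply it to limiting systems.

**Lemma 3.1** *Let $E$ have property $P_*(\kappa)$. Then $E$ has rank $n$. For $q\in\Omega(E)$ and $\mu>0$, system (2.1) has a unique solution $z(q,\mu)$, and its Jacobian with respect to $z$ is nonsingular there. If $\bar z>0$ and $E\bar z=q$, then*
$$\bar z_{j'}z_j\le(2+4\kappa)\sum_{i=1}^n(\mu+\bar z_i\bar z_{i'})\quad\text{for all }j. \tag{3.1}$$

**Proof.** A null vector $w$ of the Jacobian at a positive $z$ has $Ew=0$ and $\pi_i=-(z_{i'}/z_i)w_i^2$. By (2.2), $w=0$. Thus the Jacobian is nonsingular and $E$ has rank $n$. The difference $w$ of two solutions $z,\tilde z$ has $\pi_i=-\mu w_i^2/(z_i\tilde z_i)$, so it also vanishes.

For $w=z-\bar z$ we have
$$\pi_i=\mu+\bar z_i\bar z_{i'}-\bar z_{i'}z_i-\bar z_iz_{i'}.$$
The positive parts of the $\pi_i$ add up to at most $M=\sum_i(\mu+\bar z_i\bar z_{i'})$. Hence $-\pi_i\le(1+4\kappa)M$, which gives (3.1).

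For fixed $\mu$, the set of $q$ for which (2.1) is solvable is nonempty, and it is open by the implicit function theorem. It is also closed in $\Omega(E)$. Indeed, $\bar z$ can locally be chosen continuously in $q$, so (3.1) bounds the solutions above, and $z_jz_{j'}=\mu$ bounds them away from zero. Since $\Omega(E)$ is convex, existence follows. **Q.E.D.**

**Lemma 3.2**

1. *For $E$ of rank $n$, the signs of the $n\times n$ minors of $[E\ \,q]$ determine whether $q\in\Omega(E)$.*
2. *Property $P_*(\kappa)$ is preserved by nonsingular row operations and by scaling the columns with positive numbers satisfying $\lambda_j\lambda_{j'}=1$. It is also preserved by limits of matrices that contain the identity in a fixed set of columns.*

**Proof.** The set $\Omega(E)$ is the interior of the cone generated by the columns, and every facet of that cone is spanned by $n-1$ columns. So $q\in\Omega(E)$ exactly when $f(q)>0$ for every $f=\pm\det[E_I\ \cdot\,]$ that is nonnegative on all columns and positive on one. This proves the first statement.

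Row operations leave the null space unchanged, and the scalings leave the products $\pi_i$ unchanged. In the last case, fixing the coordinates outside the identity columns exhibits each null vector of the limit as a limit of null vectors. **Q.E.D.**

In particular, an admissible chart has $q(t)\in\Omega(E)$ for every positive $t\in U$. We can now prove the main theorem.

**Theorem 3.1** *Let $E$ have property $P_*(\kappa)$, and take an admissible chart with domain $U$. There are $\lambda_1,\dots,\lambda_{2n}\in\Lambda$ with $\lambda_j\lambda_{j'}=1$, and positive analytic functions $\Phi_j$ on $U$, such that*
$$z_j\big(\sqrt\mu\,q(t),\mu\big)=\sqrt\mu\;\lambda_j(t)\,\Phi_j(t) \tag{3.2}$$
*for all $\mu>0$ and all positive $t\in U$.*

**Proof.** By homogeneity we may take $\mu=1$. Write $z=z(q(t),1)$.

*Step 1: every variable has the order of a member of $\Lambda$.* Let $t=\rho e$, where $\rho\downarrow0$ along a sequence. After passing to a subsequence, the ordering of the $z_j$ is fixed, and all ratios $z_j/z_k$ and $z_j/\lambda$, for $\lambda\in\Lambda$, converge in $[0,\infty]$. Write $u\asymp v$ if $u/v$ has a finite positive limit along this subsequence.

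Scan the columns of $E$ in order of decreasing $z_j$, and keep each column that is independent of those already kept. This gives a basis $J$. Put $T=E_J^{-1}E$ and $\xi=E_J^{-1}q(t)$, with rows indexed by $J$. Then $Tz=\xi$, and $T_{jk}\neq0$ implies $z_k\le z_j$.

The matrices $(T_{jk}z_k/z_j)$ therefore converge to a matrix $T^0$, which has property $P_*(\kappa)$ by Lemma 3.2. Moreover,
$$T^0_{jk}=0\ \text{ unless }z_j\asymp z_k,\qquad (T^0e)_j=\lim\xi_j/z_j. \tag{3.3}$$

Let $C$ be an equivalence class of indices under $\asymp$ whose variables are not of order $1$. Since $z_{j'}=1/z_j$, the set $C'=\{j':j\in C\}$ is a different class. For $w=e_C-e_{C'}$, every product $\pi_i$ is $0$ or $-1$, and at least one is $-1$. By (2.2), $(T^0w)_j\ne0$ for some $j\in J$.

By (3.3), this $j$ lies in $C\cup C'$ and $(T^0w)_j=\pm(T^0e)_j$. Hence $z_j\asymp|\xi_j|$. But $\xi_j$ is a linear functional of $q(t)$, so by (2.3) it has the order of a member of $\Lambda$. As $\Lambda$ is closed under reciprocals, both $C$ and $C'$ have such orders.

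Thus each index $j$ has a unique $\lambda_j\in\Lambda$ with $z_j\asymp\lambda_j$, and $\lambda_j\lambda_{j'}=1$.

*Step 2: the rescaled system is polynomial.* For $t>0$ define
$$\hat E_{jk}(t)=T_{jk}\lambda_k/\lambda_j,\qquad \hat q_j(t)=\xi_j/\lambda_j\qquad(j\in J).$$
For positive $t\in U$, the vector $u_j=z_j/\lambda_j$ solves
$$\hat E(t)u=\hat q(t),\qquad u_ju_{j'}=1,\qquad u>0. \tag{3.4}$$

If $T_{jk}\ne0$, then $\lambda_k/\lambda_j$ is bounded along the sequence, so it is a monomial. It follows that $\hat q=\hat Eu$ is bounded along the sequence. By (2.3), each $\hat q_j$ is either zero or of the form $(\lambda_f/\lambda_j)g_f$, and boundedness makes $\lambda_f/\lambda_j$ a monomial. Hence $\hat E$ and $\hat q$ are polynomials in $t$.

Since $\hat E_J=I$, Lemma 3.2 gives $\hat E(t)$ property $P_*(\kappa)$ for all $t\ge0$. Passing to the limit along the sequence gives a positive solution of (3.4) at $t=0$.

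*Step 3: the rescaled system is strictly feasible on all of $U$.* For $t>0$, each $n\times n$ minor of $[\hat E\ \,\hat q]$ is the corresponding minor of $[E\ \,q(t)]$, multiplied by a nonzero constant and by integer powers of the $t_p$. By (2.3), it is either identically zero or of the form $t^ag(t)$, where $g$ is a polynomial with $g(t)g(0)>0$ on $U$. The minor is a polynomial and $g(0)\ne0$, so $a\ge0$.

Fix $t\in U$, possibly with zero coordinates. For small $\rho>0$, every minor has the same sign at $\rho t$ as at $t$. Also $\hat q(\rho t)\in\Omega(\hat E(\rho t))$. To see this, keep the coordinates outside $J$ of the positive solution at $0$, and solve for those in $J$. Lemma 3.2 now gives $\hat q(t)\in\Omega(\hat E(t))$.

*Step 4: analyticity.* By Lemma 3.1, system (3.4) has a unique solution $\Phi(t)$ for every $t\in U$, with nonsingular Jacobian. Near any point of $U$, the analytic implicit function theorem gives an analytic solution of the equations. This solution is positive, so by uniqueness it agrees with $\Phi$ on $U$. Uniqueness also gives $\Phi_j=z_j/\lambda_j$ for positive $t\in U$. **Q.E.D.**

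For linear programs the square root disappears, and the orders can be read from optimal partitions. Take a list of $d$ vectors. Those in positions $k\in R$ are right-hand side vectors $b^k$, and the others are cost vectors $c^k$. For positive *scales* $\sigma_1,\dots,\sigma_d$, put
$$b(\sigma)=\sum_{k\in R}\sigma_kb^k,\qquad c(\sigma,\mu)=\sum_{k\notin R}\frac{\mu}{\sigma_k}c^k,\qquad t_k=\frac{\sigma_{k+1}}{\sigma_k}\quad(k<d).$$
Thus a right-hand side coefficient $\beta$ has scale $\beta$, and a cost coefficient $\gamma$ has scale $\mu/\gamma$.

With $\mu=1$, this is the chart having $\tau_k=1/\sigma_k$, with $q^k=(b^k,0)$ and $\epsilon_k=-1$ for $k\in R$, and with $q^k=(0,Gc^k)$ and $\epsilon_k=1$ otherwise. The polynomials $g_f$ of the walls involve only ratios of scales, and not $t_d=1/\sigma_d$. The domain therefore has the form $V\times[0,\infty)$. In the next theorem, $t=(t_1,\dots,t_{d-1})$.

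**Theorem 3.2** *Suppose that the list gives an admissible chart.*

1. *There are indices $k(i)$ and positive analytic functions $\Phi_i$ on $V$ such that, for all $\mu>0$ and all positive $\sigma$ with $t\in V$,*
$$x_i\big(b(\sigma),c(\sigma,\mu),\mu\big)=\sigma_{k(i)}\,\Phi_i(t).$$
2. *For sufficiently small $t>0$, the set $S_k=\{i:k(i)\le k\}$ equals*
$$B\Big(\sum_{l\in R,\ l\le k}\sigma_lb^l,\ \sum_{l\notin R,\ l>k}\sigma_l^{-1}c^l\Big).$$
3. *The Jacobian $D_bx$ at these data depends only on $t$ and extends analytically to $V$.*

**Proof.** Since $x(b,c,\mu)=x(b,c/\mu,1)$, we take $\mu=1$. Multiplying all scales by $\alpha>0$ multiplies $x$ by $\alpha$, so $t_dx_i$ is independent of $t_d$. Letting $t_d\downarrow0$ in (3.2) shows that $\lambda_i$ contains the factor $t_d^{-1}$. Hence $\lambda_i=\sigma_k$ for some $k$, and $\Phi_i$ is independent of $t_d$. This proves part 1.

For part 2, let $k<d$, put $S=S_k$, and let $\tilde b,\tilde c$ be the truncated data in the statement. As $t\to0$, the variables in $S$ are at least a constant times $\sigma_k$, and the others are $O(\sigma_{k+1})$.

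If a functional $f$ vanishes on the columns of $A_S$, then $f(b(\sigma))=O(\sigma_{k+1})$. This forces $f(b^l)=0$ for all $l\in R$ with $l\le k$. Hence $\tilde b$ lies in the column space of $A_S$. Since $\tilde b-A_Sx_S=O(\sigma_{k+1})$, a correction of size $O(\sigma_{k+1})=o(\sigma_k)$ turns $x_S$ into a feasible solution for $\tilde b$ with support exactly $S$.

Dually, $s_i=1/x_i$ is $O(1/\sigma_k)$ on $S$ and at least a constant times $1/\sigma_{k+1}$ off $S$. The same argument, applied to $Gs=Gc(\sigma,1)$, gives a dual feasible slack for $\tilde c$ whose support is the complement of $S$. The two solutions are strictly complementary, so $S=B(\tilde b,\tilde c)$. For $k=d$ the cost is zero, and the claim follows from primal strict feasibility.

For part 3, differentiating the path equations gives $D_bx=X^2A^T(AX^2A^T)^{-1}$, as in [7, (3.16)]. The Cauchy–Binet formula for weighted least squares [2] states that
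$$D_bx=\sum_J\omega_JM_J,\qquad \omega_J=\frac{\det(A_J)^2\prod_{i\in J}x_i^2}{\sum_L\det(A_L)^2\prod_{i\in L}x_i^2}. \tag{3.5}$$
Here $J$ and $L$ range over the bases of $A$, and $M_J$ is $A_J^{-1}$ padded with zero rows.

Choose a basis $J_0$ greedily in order of increasing $k(i)$. It maximizes $|J\cap S_k|$ for every $k$, so
$$\prod_{i\in J}\sigma_{k(i)}\Big/\prod_{i\in J_0}\sigma_{k(i)}=\prod_{k<d}t_k^{\,|J_0\cap S_k|-|J\cap S_k|}$$
is a monomial. Divide the numerator and denominator of $\omega_J$ by $\prod_{i\in J_0}\sigma_{k(i)}^2$. Both become analytic on $V$, and the term $L=J_0$ keeps the denominator positive. **Q.E.D.**

The next corollary makes these representations global.

**Corollary 3.1** *Let $E$ have property $P_*(\kappa)$. There are finitely many admissible charts, each with $d\le n$ and $U=\mathbb R^d_+$, such that every $(q,\mu)\in\Omega(E)\times(0,\infty)$ has the form $(\sqrt\mu\,q(t),\mu)$ in one of them, with $t\in(0,1]^d$.*

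*For a linear program, finitely many lists with $d\le n$ and $V=\mathbb R_+^{d-1}$ represent all admissible $(b,c)$ and all $\mu>0$ with $t\in(0,1]^{d-1}$. Here costs are taken modulo the row space of $A$.*

**Proof.** The only common zero of the walls is $0$, so the walls divide $\mathbb R^n$ into pointed cones. Subdivide these into a simplicial fan and fix a generator on each ray. Use as charts the generators of each cone, in every order and with every choice of signs, and keep the admissible ones. No wall takes both signs on a cone. Hence the nonzero coefficients of each $g_f$ have one sign, and $U=\mathbb R_+^d$.

Every $q$ is a combination $\sum\beta_pq^p$, with $\beta>0$, of the generators of one cone. The empty list is used for $q=0$. Put $\tau_p=\min\{\beta_p/\sqrt\mu,\sqrt\mu/\beta_p\}$, choose $\epsilon_p$ accordingly, and number the generators so that $\tau_1\le\dots\le\tau_d$. Then $t\in(0,1]^d$.

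For a linear program, construct one fan for $b$ and one for $Gc$, and list the scales in decreasing order. **Q.E.D.**

Because the cubes are compact, we obtain expansions that are uniform in the direction of change. Write $z^*(q)=\lim_{\mu\downarrow0}z(q,\mu)$. The existence of this limit is also shown in the proof below.

**Theorem 3.3**

1. *Let $E$ have property $P_*(\kappa)$ and let $q\in\Omega(E)$. There are $r,K>0$ such that, for every $\|h\|\le1$, the function $\theta\mapsto z^*(q+\theta h)$ extends from $(0,r)$ to a holomorphic function on $|\theta|<r$ of norm at most $K$.*
2. *For an admissible linear program, the same holds for $x(b+\theta h,c,\theta\nu)$ and $D_bx(b+\theta h,c,\theta\nu)$, uniformly over $\|h\|\le1$ and $0<\nu\le1$.*

**Proof.** Take the generators of a cone of the fan, in any order, with all $\epsilon_p=-1$. Then $t_p=\beta_{p+1}/\beta_p$ for $p<d$, and $t_d=\sqrt\mu/\beta_d$. Letting $\mu\downarrow0$ in (3.2) shows that each component of $z^*(\sum\beta_pq^p)$ is either identically zero or equal to
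$$\beta_p\,\Phi_j(t_1,\dots,t_{d-1},0)\quad\text{for some }p. \tag{3.6}$$

A small ball about $q$ lies in $\Omega(E)$ and meets only cones that contain $q$. So there is $r_0>0$, independent of $h$, such that the points $q+\theta h$, for $0<\theta\le r_0$, lie in the relative interior of one such cone. Their coordinates are $\beta_p=\beta_p^0+\theta h_p$. The $h_p$ are uniformly bounded, and the $\beta_p^0\ge0$ belong to a fixed finite set.

List first the generators with $\beta_p^0>0$, in decreasing order of $\beta^0_p$. The others have $h_p>0$, and we list them in decreasing order of $h_p$. For small complex $\theta$, the consecutive ratios behave as follows, uniformly in $h$:

- Within the first group, each ratio is within $O(|\theta|)$ of a number in $(0,1]$.
- Within the second group, each ratio is a constant in $(0,1]$.
- The ratio between the groups is $O(|\theta|)$.

Thus $t(\theta)$ is holomorphic and stays within $O(|\theta|)$ of the unit cube. Each of the finitely many functions $\Phi_j$ is holomorphic and bounded near that cube, so (3.6) proves part 1.

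For part 2, write $Gc=\sum\gamma_lGc^l$, with $\gamma>0$, in the fan for the costs. The additional scales are $\theta\nu/\gamma_l$. Place them in the second group, ordered with its other members by their coefficients of $\theta$. The same argument then applies to the functions of Theorem 3.2. **Q.E.D.**

The function $x^*$ is continuous along right-hand side directions [7, Theorem 3.3]. Cauchy's estimates therefore give, for $\|h\|<r$,
$$x^*(b+h,c)=x^*(b,c)+\sum_{k\ge1}Y_k(h),\qquad \|Y_k(h)\|\le K(\|h\|/r)^k,$$
where $Y_k$ is positively homogeneous of degree $k$. The constants depend on $(A,b,c)$ but not on the direction, however close that direction is to a wall.

## 4 Convergence and Order Relations for Three Parameters

Fix admissible $(b,c)$ and arbitrary directions $\delta b,\delta c$. As in [7], abbreviate
$$x(\theta_b,\theta_c,\mu)=x(b+\theta_b\delta b,\ c+\theta_c\delta c,\ \mu),$$
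and define $x^*(\theta_b,\theta_c)$ and $B(\theta_b,\theta_c)$ in the same way. The limit of $x$ is known to depend on $\theta_c/\mu$. The marginal derivatives depend on two further ratios.

**Example:** Minimize $\theta_cx_1+x_3$ subject to $x_1+x_2-x_3=\theta_b$ and $x\ge0$. The path is
$$x=\Big(\frac\mu{\theta_c+\eta},\ \frac\mu\eta,\ \frac\mu{1-\eta}\Big),\qquad \frac1{\theta_c+\eta}+\frac1\eta-\frac1{1-\eta}=\frac{\theta_b}\mu,$$
with $0<\eta<1$, and $\partial x_2/\partial\theta_b=x_2^2/\|x\|^2$. Let all three parameters tend to zero.

If $\theta_b/\mu\to\alpha<\infty$, this derivative tends to $(2+\eta^2/(1-\eta)^2)^{-1}$, where $2/\eta-1/(1-\eta)=\alpha$. The limit increases from $1/6$ to $1/2$ as $\alpha$ increases.

If $\theta_b\theta_c/\mu\to\gamma\in(0,\infty)$, the derivative tends to $(1+v^2/(1+v)^2)^{-1}$, where $v>0$ and $1/v+1/(1+v)=\gamma$. This limit increases from $1/2$ to $1$.

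We briefly compare what follows with earlier work. Mizuno, Todd and Ye [9] locate cluster points of the perturbed path, and [6, 7] determine its limits. Monteiro and Tsuchiya [11] and Stoer and Wechs [13, 14] study derivatives when the perturbation is proportional to $\mu$. The theorems below impose no relation among the parameters.

Let $\theta_b^*$ be the first positive $\theta$ at which a wall vanishes at $b+\theta\delta b$ without vanishing on the whole line. If there is none, put $\theta_b^*=\infty$. Define $\theta_c^*$ similarly.

**Theorem 4.1** *For each row of the table, $x$ and $D_bx$ extend to analytic functions of $t$ on*
$$\{t\ge0:\ \theta_b(t)<\theta_b^*,\ \theta_c(t)<\theta_c^*\}.$$
*The second column describes $t\in(0,1]^3$, and these five regions cover $0<\theta_b,\theta_c,\mu\le1$. Each $x_i$ is a positive analytic function of $t$ times the factor attached to the first set in the last column that contains $i$. These sets are taken at small positive parameters.*

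| | Region | $t$ | Factors |
|---|---|---|---|
| I | $\theta_b,\theta_c\le\mu$ | $(\theta_c/\mu,\ \mu,\ \theta_b/\mu)$ | $1$ on $B(0,0)$; otherwise $\mu$ |
| II | $\theta_c\le\mu\le\theta_b$ | $(\theta_c/\mu,\ \theta_b,\ \mu/\theta_b)$ | $1$ on $B(0,0)$; $\theta_b$ on $B(\theta_b,0)$; otherwise $\mu$ |
| III | $\theta_b\le\mu\le\theta_c$ | $(\mu/\theta_c,\ \theta_c,\ \theta_b/\mu)$ | $1$ on $B(0,\theta_c)$; $\mu/\theta_c$ on $B(0,0)$; otherwise $\mu$ |
| IV | $\theta_b\theta_c\le\mu\le\min\{\theta_b,\theta_c\}$ | $(\mu/\theta_c,\ \theta_b\theta_c/\mu,\ \mu/\theta_b)$ | $1$ on $B(0,\theta_c)$; $\mu/\theta_c$ on $B(0,0)$; $\theta_b$ on $B(\theta_b,0)$; otherwise $\mu$ |
| V | $\mu\le\theta_b\theta_c$ | $(\theta_b,\ \mu/(\theta_b\theta_c),\ \theta_c)$ | $1$ on $B(0,\theta_c)$; $\theta_b$ on $B(\theta_b,\theta_c)$; $\mu/\theta_c$ on $B(\theta_b,0)$; otherwise $\mu$ |

**Proof.** The vectors $b,\delta b,c,\delta c$ have scales $1,\theta_b,\mu,\mu/\theta_c$. The five rows correspond to the lists
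$$(\delta c,b,c,\delta b),\quad(\delta c,b,\delta b,c),\quad(b,\delta c,c,\delta b),\quad(b,\delta c,\delta b,c),\quad(b,\delta b,\delta c,c).$$
In each list, $\theta_b$, $\theta_c$ and $\mu$ are nonconstant monomials in $t$, so the chart is admissible. For a wall $f$, the polynomial $g_f$ is either constant or equal to the value of $f$ at the perturbed data. This gives the stated domain.

Now apply Theorem 3.2. Its second part gives the last column, because strict feasibility makes the set $B$ empty for right-hand side $0$ and cost $c$, and full for zero cost. Every factor that occurs is a monomial in $t$, so $x$ itself is analytic. **Q.E.D.**

By continuity, the formulas remain valid for $\theta_b=0$ or $\theta_c=0$ whenever $t$ is finite. Letting $\mu\downarrow0$ in row II with $\theta_c=0$ gives $x^*(\theta_b,0)$. Thus the one-sided differentiability theorem of [7] concerns the single edge $t_1=t_3=0$ of this chart.

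Let $B=B(0,0)$, and let $N$ be its complement. For $\omega\ge0$, let $\zeta(\omega)$ minimize $\omega\,\delta c^Tx-\sum_{i\in B}\ln x_i$ over the relative interior of the unperturbed optimal face, which is bounded. In particular, $\zeta(0)=x^*(0,0)$.

**Corollary 4.1** *Let $\theta_b,\theta_c\ge0$ and $\mu>0$.*

1. *If $(\theta_b,\theta_c,\mu)\to0$ and the ratios $\theta_c/\mu$, $\theta_b/\mu$ and $\theta_b\theta_c/\mu$ converge in $[0,\infty]$, then both $x$ and $D_bx$ converge.*
2. *There is $K$ such that, for all sufficiently small parameters,*
$$\|x(\theta_b,\theta_c,\mu)-\zeta(\theta_c/\mu)\|\le K(\theta_b+\mu).$$
3. *There is $K$ such that, for all sufficiently small $\theta_b,\mu$ and all $i+j\ge1$,*
$$\|\partial_{\theta_b}^i\partial_\mu^j\,x(\theta_b,0,\mu)\|\le i!\,j!\,K^{i+j}(\theta_b+\mu)^{1-i-j}.$$

**Proof.** For part 1, use row I if $\theta_c/\mu$ and $\theta_b/\mu$ both have finite limits. Use row II if only the first does, and row III if only the second does. If neither does, use row IV or V according as $\theta_b\theta_c/\mu$ has a finite or infinite limit. In each case $t$ converges to a point of the domain.

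For part 2, we quantify the argument of [7, Theorem 4.2]. The table and compactness give $x_N=O(\theta_b+\mu)$. Since $c_B$ lies in the row space of $A_B$, the vector $x_B$ is the central point for the matrix $A_B$, cost $\theta_c\delta c_B$, barrier parameter $\mu$ and right-hand side $b+\theta_b\delta b-A_Nx_N$. With right-hand side $b$, the central point is $\zeta_B(\theta_c/\mu)$.

The segment between these right-hand sides is strictly feasible. Along it, formula (3.5), applied to independent rows of $A_B$, bounds the Jacobian independently of the cost and of $\mu$. Integration proves part 2.

For part 3, set $\theta_c=0$ and use row I if $\theta_b\le\mu$, and row II otherwise. In either case $t_2=\max\{\theta_b,\mu\}$ and $t_3\in[0,1]$. By part 2, the analytic function $x-x^*(0,0)$ vanishes when $t_2=0$. It is therefore $O(|t_2|)$ on a complex neighborhood of $\{0\}\times[0,1]$ in the variables $(t_2,t_3)$.

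For a fixed small $\rho>0$, it follows that this function is holomorphic and $O(\theta_b+\mu)$ on the polydisc of radius $\rho(\theta_b+\mu)$ about $(\theta_b,\mu)$. Cauchy's estimates complete the proof. **Q.E.D.**

Part 2 contains the three convergence theorems of [7] and supplies a common rate. The exponent in part 3 is sharp for every total order $i+j$. Indeed, in the example with $\theta_c=0$, the function $x_2$ is homogeneous of degree one in $(\theta_b,\mu)$ and is not linear.

The last result covers convex quadratic programs in which the right-hand side and the linear cost move along a line.

**Theorem 4.2** *Let $E$ have property $P_*(\kappa)$, let $q\in\Omega(E)$, and let $\delta q$ be arbitrary. Let $\theta^*\in(0,\infty]$ be the first positive $\theta$ at which a wall vanishes at $q+\theta\delta q$ without vanishing on the whole line. Then $z(q+\theta\delta q,\mu)$ extends to an analytic function of each of the pairs*
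$$t=(\theta,\ \sqrt\mu/\theta),\qquad t=(\mu/\theta,\ \theta/\sqrt\mu),\qquad t=(\theta/\mu,\ \sqrt\mu)$$
*on $\{t\ge0:\theta(t)<\theta^*\}$. Their unit squares correspond to $\theta\ge\sqrt\mu$, $\mu\le\theta\le\sqrt\mu$ and $\theta\le\mu$, and together they cover $0<\theta,\mu\le1$.*

**Proof.** Apply Theorem 3.1 to three charts: $(q,\delta q)$ with signs $(-1,-1)$, then $(q,\delta q)$ with signs $(-1,1)$, and finally $(\delta q,q)$ with signs $(1,-1)$. Admissibility and the domains follow as in Theorem 4.1.

The possible factors $\sqrt\mu\,\lambda_j$ are $1$, $\theta$, $\sqrt\mu$, $\mu/\theta$ and $\mu$. All are monomials in $t$, except $\mu/\theta=1/t_1$ in the third chart. That factor cannot occur, because $z$ stays bounded as $\theta\downarrow0$ with $\mu$ fixed, by (3.1). **Q.E.D.**

The square root is unavoidable: the system $x-s=\theta$, $xs=\mu$ has $x=\frac12(\theta+\sqrt{\theta^2+4\mu})$.

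## 5 Concluding remarks

For a fixed matrix, finitely many analytic functions on closed cubes describe the central path for all strictly feasible data. In linear programming, the relevant quantities are the right-hand side coefficients and the quotients of $\mu$ by the cost coefficients. Their ordering selects a chart, and a chain of optimal partitions gives the order of each variable. The marginal and convergence theorems of [7] describe the behavior at particular faces of these charts.

We have not treated perturbations of the matrix. The number of charts in our construction can be exponential, and the constants in the higher-order estimates come from compactness. Explicit bounds on these constants would be needed for use in algorithms.
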